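# A Short Proof of Corrected Averaging-Time Bounds for Randomized Gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boyd, Ghosh, Prabhakar, and Shah state that the $\epsilon$-averaging time of randomized pairwise gossip lies between $0.5K$ and $3K$. Here $K=\log\epsilon^{-1}/\log\lambda^{-1}$, and $\lambda\in(0,1)$ is the second eigenvalue of the mean update matrix. We derive an upper and a lower bound in a few lines, by taking two inner products with a single first-moment identity. The upper bound is $3K$, rounded up to an integer. The lower bound holds for all $0<\epsilon<1$, is at least $0.5K$ for $\epsilon\le(3-\sqrt5)/2\approx0.382$, and is asymptotic to $K$ as $\epsilon\to0$.**

**The original statement needs qualifications of this kind: the rounding cannot be dropped, and the bound $0.5K$ fails for every $\epsilon\in(7/12,1)$. We do not decide whether $0.5K$ is valid between $(3-\sqrt5)/2$ and $7/12$. Examples show that the limiting constants 1 and 3 are both optimal.**

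***Index Terms*—Averaging time, distributed averaging, gossip, random projections.**

## I. Introduction

Gossip lets the nodes of a network compute the average of their values without coordination: random pairs of neighbors repeatedly replace their two values by the mean. The basic result on its speed is [1, Theorem 3], which bounds the time required, from both sides, in terms of one eigenvalue. This paper shortens the proof of that result, and corrects and sharpens its statement.

### A. Problem Formulation and Definitions

We use the model of [1]. There are $n\ge2$ nodes, with initial values $x(0)\in\mathbf R^n$ whose mean is $x_{\rm ave}$. The algorithm is specified by a stochastic matrix $P$ supported on the edges of the network, with self-loops allowed. The eigenvalue 1 of $P$ is simple, and the other eigenvalues have modulus less than 1.

At each clock tick, independently of the past, the pair $(i,j)$ is selected with probability $P_{ij}/n$ and averages its values. Thus $x(k)=W(k)x(k-1)$, where $W(k)$ equals

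$$W_{ij}=I-\tfrac12(e_i-e_j)(e_i-e_j)^T$$

when $(i,j)$ is selected. This is the orthogonal projection onto $\{x:x_i=x_j\}$. Hence every update matrix $A$ satisfies, for all $y$,

$$A\mathbf 1=A^T\mathbf 1=\mathbf 1,\qquad y^TAy=\|Ay\|^2\le\|y\|^2, \tag{1}$$

where $\mathbf 1$ is the all-ones vector and the norm is Euclidean.

The mean update $W=\frac1n\sum_{i,j}P_{ij}W_{ij}$ is symmetric, fixes $\mathbf 1$, and has its eigenvalues in $[0,1]$. So $\lambda=\lambda_2(W)$ is its largest eigenvalue on $\mathbf 1^\perp$. The assumptions on $P$ give $0<\lambda<1$.[^1] We write

$$K=\frac{\log\epsilon^{-1}}{\log\lambda^{-1}}.$$

[^1]: If $Wx=x$, then $x_i=x_j$ whenever $P_{ij}>0$, so $Px=x$ and $x$ is constant. Thus $\lambda<1$. Since $\operatorname{Tr}W=n-1+(\operatorname{Tr}P)/n$, the value $\lambda=0$ would force $n=2$ and $\operatorname{Tr}P=0$, and $P$ would have the eigenvalue $-1$.

*Definition 1:* For $0<\epsilon<1$, the $\epsilon$-averaging time, in clock ticks, is

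$$T_{\rm ave}(\epsilon,P)=\sup_{x(0)\ne0}\ \inf\Big\{k\ge0:\ \Pr\big(\|x(k)-x_{\rm ave}\mathbf 1\|\ge\epsilon\|x(0)\|\big)\le\epsilon\Big\}.$$

### B. Previous Results

Theorem 3 of [1] asserts, with no restriction on $\epsilon\in(0,1)$, that

$$0.5K\le T_{\rm ave}(\epsilon,P)\le3K. \tag{2}$$

The upper bound in [1] comes from mean-square contraction and Markov's inequality. Versions for more general updates appear in [2] and [3], and the contraction estimate also appears in [4] and [5]. We keep this argument and claim no novelty for it.

For the lower bound, [1] starts from a mixture of $\mathbf 1$ and a second eigenvector and computes the mean error vector. It then passes to the mean-square error by Jensen's inequality, and applies a reverse Markov lemma to the squared error. This is the only earlier proof of the lower bound in (2) that we know, and it does not quite reach the constant $0.5$ (see Section III-B). Movassagh, Szegedy, and Wang [6] give two-sided bounds for uniformly chosen edges, but for the mean-square error rather than the probability in Definition 1.

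Our lower bound follows the component of the error along one eigenvector. This device is classical for Markov chains [7, Ch. 12]. The identity (5) below is the gossip case of Steinerberger's identity for the randomized Kaczmarz method [8, Theorem 1]. Related lower bounds in expectation appear in [4, Theorem 3] and [9, Proposition B.2].

### C. Our Results

*Theorem 1:* For every $P$ as in Section I-A and every $0<\epsilon<1$,

$$\frac{\log(2\epsilon-\epsilon^2)^{-1}}{\log\lambda^{-1}}\ \le\ T_{\rm ave}(\epsilon,P)\ \le\ \lceil3K\rceil. \tag{3}$$

In particular, $T_{\rm ave}(\epsilon,P)\ge0.5K$ whenever $\epsilon\le\epsilon_0=(3-\sqrt5)/2$.

The whole proof is in Sections II, III-A, and III-B. The simplification is that the eigenvector component can be compared directly with the event in Definition 1. The lower bound then needs no second moment, Jensen step, or auxiliary lemma, and reduces to the single line (6). Since nothing is squared, its constant tends to 1, rather than $0.5$, as $\epsilon\to0$.

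The next result, proved in Section IV, explains the differences between (2) and (3). It plays no part in the proof of Theorem 1.

*Theorem 2:* The following hold for matrices $P$ as in Section I-A.

a) For every $\lambda\in(0,1)$, some two-node algorithm with $\lambda_2(W)=\lambda$ has $T_{\rm ave}=\lceil K\rceil$ for all $\epsilon\in(0,1)$.

b) For uniform gossip on a triangle, $T_{\rm ave}/K\to3$ as $\epsilon\to0$.

c) For every $\epsilon\in(7/12,1)$, some five-node algorithm without self-loops has $T_{\rm ave}<0.5K$.

By a) and b), each side of (3) is asymptotically attained as $\epsilon\to0$. Taking $\lambda<\epsilon^3$ in a) gives $T_{\rm ave}=1>3K$, so the rounding is necessary. The rounded bound is also what [1, Lemma 2] provides. By c), the lower bound in (2) cannot hold for all $\epsilon$.

One part of (2) is left unsettled. For $\epsilon_0<\epsilon\le7/12$ we neither prove nor refute the constant $0.5$, and (3) gives the constant $1/3$ there. For every $\epsilon$, however, (3) is at least as strong as what the argument in [1] establishes.

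## II. Convergence of Moments

Let $y(k)=x(k)-x_{\rm ave}\mathbf 1$. By (1), we have $y(k)=W(k)y(k-1)$ and $y(k)\perp\mathbf 1$, and $\|y(k)\|$ is nonincreasing. Fix a unit vector $v\perp\mathbf 1$ with $Wv=\lambda v$.

*Lemma 1:* For all $k\ge0$,

$$E\|y(k)\|^2\le\lambda^k\|y(0)\|^2, \tag{4}$$

$$E[v^Ty(k)]=\lambda^k\,v^Ty(0). \tag{5}$$

*Proof:* Given $y(k-1)=y$, the conditional mean of $y(k)$ is $Wy$. Take the inner product with $y$: since $y^Ty(k)=\|y(k)\|^2$ by (1), the conditional mean of $\|y(k)\|^2$ is $y^TWy\le\lambda\|y\|^2$. Take the inner product with $v$: the conditional mean of $v^Ty(k)$ is $\lambda v^Ty$. Both claims follow by induction. □

## III. High Probability Bounds on Averaging Time

### A. Upper Bound

Since $\|y(0)\|\le\|x(0)\|$, Markov's inequality and (4) give

$$\Pr\big(\|y(k)\|\ge\epsilon\|x(0)\|\big)\le\lambda^k/\epsilon^2 .$$

This is at most $\epsilon$ for every integer $k\ge3K$.

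### B. Lower Bound

Take $x(0)=y(0)=v$, and let $q=\Pr(\|y(k)\|\ge\epsilon)$. Since $v^Ty(k)\le\|y(k)\|\le1$, identity (5) gives

$$\lambda^k=E[v^Ty(k)]\le q+(1-q)\epsilon. \tag{6}$$

So $q\le\epsilon$ forces $\lambda^k\le2\epsilon-\epsilon^2$, which is the lower bound in (3).

Finally, with $s=\sqrt\epsilon$, we have $\sqrt\epsilon-(2\epsilon-\epsilon^2)=s(1-s)(1-s-s^2)$. This is nonnegative for $\epsilon\le\epsilon_0$, so in that range the lower bound is at least $0.5K$. Theorem 1 is proved. □

*Remark 1:* For $\epsilon^2<1/2$, equation (37) and Lemma 4 of [1] bound the failure probability from below by $(\lambda^{2k}-2\epsilon^2)/(1-2\epsilon^2)$. This exceeds $\epsilon$ only when $\lambda^{2k}>\epsilon+2\epsilon^2-2\epsilon^3$, whereas (2) calls for the whole range $\lambda^{2k}>\epsilon$. Inequality (6) needs only $\lambda^{2k}>(2\epsilon-\epsilon^2)^2$. It therefore covers every case that the earlier argument covers, because

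$$(\epsilon+2\epsilon^2-2\epsilon^3)-(2\epsilon-\epsilon^2)^2=\epsilon(1-\epsilon)(1-\epsilon+\epsilon^2)>0.$$

*Remark 2:* The function $\epsilon^2(2-\epsilon)^3$ increases on $(0,4/5)$ and is less than 1 at $7/12$. Hence, for all $\epsilon\le7/12$, we have $(2\epsilon-\epsilon^2)^3\le\epsilon$, and (3) gives $T_{\rm ave}\ge K/3$.

### C. Synchronous Algorithms

The proof used only that the updates are i.i.d., satisfy (1), and have a symmetric mean $W$ with $0<\lambda_2(W)<1$. Under this last condition, it also applies to the synchronous algorithms of [1, Theorems 4 and 5].

In the distributed algorithm, each round averages disjoint pairs. Each update is therefore an orthogonal projection that fixes $\mathbf 1$.

In the centralized algorithm, the update is $A=(I+\Pi)/2$, where $\Pi$ is a random permutation matrix with symmetric mean $P$. Then $\lambda=(1+\lambda_2(P))/2$, and (1) holds because

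$$\|Ay\|^2=\tfrac12\big(\|y\|^2+y^T\Pi y\big)=y^TAy.$$

In both cases, the conclusions of Theorem 1 hold with time counted in rounds.

## IV. Tightness of the Bounds

We prove the three parts of Theorem 2 in order.

### A. Two Nodes

Let $P_{11}=P_{22}=\lambda$ and $P_{12}=P_{21}=1-\lambda$. Each tick leaves the error unchanged with probability $\lambda$, and otherwise sets it to zero. So $\lambda_2(W)=\lambda$, and the largest failure probability at time $k$ is $\lambda^k$, attained for $x(0)\perp\mathbf 1$. Hence $T_{\rm ave}=\lceil K\rceil$. □

### B. The Triangle

Let $n=3$ and $P_{ij}=1/2$ for $i\ne j$. Then $W=\frac23I+\frac13P$, so $\lambda=1/2$ and $K=\log_2\epsilon^{-1}$. We use the fact that repeating a projection has no effect, which also underlies the tail lower bound in [10, Sec. 2.2].

Start from $x(0)=(1,1,-2)^T/\sqrt6$. The state is always a multiple of a permutation of this vector. A tick that selects the two equal entries changes nothing. Any other tick halves the norm, and this happens with probability $2/3$ regardless of the past. Therefore

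$$\Pr\big(\|y(3m)\|=2^{-m}\big)=\binom{3m}{m}\frac{2^m}{3^{3m}}=2^{-m}\binom{3m}{m}\Big(\frac13\Big)^m\Big(\frac23\Big)^{2m}\ge\frac{2^{-m}}{3m+1}.$$

The last step holds because $m$ is the most likely of the $3m+1$ values of a binomial variable with parameters $3m$ and $1/3$.

Let $m$ be the largest nonnegative integer with $2^{-m}/(3m+1)>\epsilon$. Since $\|y(k)\|$ is nonincreasing, $T_{\rm ave}>3m$. As $\epsilon\to0$ we have $m/K\to1$. Together with the upper bound in (3), this gives $T_{\rm ave}/K\to3$. □

### C. Two Clusters and a Rarely Used Bridge

Fix $\epsilon\in(7/12,1)$, and let $L=\ln\epsilon^{-1}$. Join the edge $\{1,2\}$ to the triangle $\{3,4,5\}$ by the bridge $\{2,3\}$, and for $0<\delta<1$ set

$$P=\begin{bmatrix}0&1&0&0&0\\ 1-\delta&0&\delta&0&0\\ 0&\delta&0&\frac{1-\delta}2&\frac{1-\delta}2\\ 0&0&\frac12&0&\frac12\\ 0&0&\frac12&\frac12&0\end{bmatrix}.$$

This matrix is irreducible and aperiodic. A tick uses the bridge with probability $p=2\delta/5$, and each of the other four edges with probability at least $1/10$. All limits below are as $\delta\to0$. We will show that one use of the bridge is essentially enough to bring the relative error below $\epsilon$. A similar separation of time scales is used, for a different question, in [11].

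*The eigenvalue:* The unit vector $u=(3,3,-2,-2,-2)^T/\sqrt{30}$ is orthogonal to $\mathbf 1$. It is fixed by the four non-bridge updates, and $u^TW_{23}u=7/12$. Thus $\lambda\ge u^TWu=1-5p/12$, and

$$0.5K\ge(1.2-o(1))\,L/p. \tag{7}$$

*Averaging within the clusters:* Let $Q$ be the orthogonal projection onto the vectors that are constant on $\{1,2\}$ and on $\{3,4,5\}$. Every non-bridge update $A$ satisfies $AQ=QA=Q$. If $Qz=0$, the sum of $(z_i-z_j)^2$ over the four non-bridge edges is

$$2(z_1^2+z_2^2)+3(z_3^2+z_4^2+z_5^2)\ge2\|z\|^2.$$

Averaging $i$ and $j$ lowers $\|z\|^2$ by $(z_i-z_j)^2/2$. So an update $A$ conditioned to avoid the bridge satisfies $E\|Az\|^2\le0.9\|z\|^2$.

Let $B$ be a product of at least $r$ independent updates of this kind. Iterating the last inequality and summing over an orthonormal basis of $\ker Q$ bounds the Frobenius norm of $B-Q$, and hence its operator norm:

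$$E\|B-Q\|^2\le3(0.9)^r. \tag{8}$$

*One use of the bridge:* Put $k=\lfloor1.1L/p\rfloor$ and $r=\lceil p^{-1/2}\rceil$. Let $\sigma$ be the first tick that uses the bridge. Let $F$ be the event that $r<\sigma\le k-r$ and that the $r$ ticks after $\sigma$ avoid the bridge. Then

$$\Pr(F^c)\le2rp+(1-p)^{k-r}=\epsilon^{1.1}+o(1).$$

Conditionally on $F$ and $\sigma$, we have $y(\sigma+r)=B'W_{23}By(0)$, where $B$ and $B'$ both satisfy (8). On $\mathbf 1^\perp$, the matrix $Q$ acts as $uu^T$, so $QW_{23}Q$ acts as $\frac7{12}uu^T$. All the factors have norm at most 1, so

$$\|y(k)\|\le\|y(\sigma+r)\|\le\Big(\tfrac7{12}+\|B-Q\|+\|B'-Q\|\Big)\|x(0)\|.$$

Since $\epsilon>7/12$, Markov's inequality and (8) show that the expression in parentheses reaches $\epsilon$ with conditional probability $o(1)$. Hence, uniformly in $x(0)\neq0$,

$$\Pr\big(\|y(k)\|\ge\epsilon\|x(0)\|\big)\le\epsilon^{1.1}+o(1).$$

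For small $\delta$ this is less than $\epsilon$, so $T_{\rm ave}\le1.1L/p$. By (7), $T_{\rm ave}<0.5K$ once $\delta$ is small enough. □

## V. Conclusion

Both bounds on the averaging time follow from the conditional mean of one gossip step. Pairing it with the current error gives the upper bound, and pairing it with a second eigenvector gives the lower bound. As $\epsilon\to0$, the resulting constants 3 and 1 cannot be improved. The constant $0.5$ stated in [1] is valid for $\epsilon\le(3-\sqrt5)/2$ and invalid for $\epsilon>7/12$. We leave its validity between these values open.
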